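# On a Short Proof of the Zelazo–Bürger Criterion for the Definiteness of the Weighted Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of a theorem of Zelazo and Bürger on undirected graphs with negative edge weights. Suppose that the positive edges form a connected spanning subgraph, and that positive paths joining the ends of different negative edges never share an edge. The theorem states that the weighted Laplacian is then positive semi-definite exactly when the magnitude of each negative weight is at most the inverse of the effective resistance between its ends in the positive subgraph. The proof consists of a longest-path argument and one application of the Cauchy–Schwarz inequality. For a single negative edge, the inequality alone suffices. Under the same assumptions, we also describe the limits of the consensus protocol when the Laplacian is positive semi-definite.

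## I. Introduction

The graph Laplacian links the combinatorics of a network to the behavior of the processes that run on it, from electrical conduction to agreement among agents [1], [2]. When all edge weights are positive, its quadratic form is a sum of squares. A negative weight subtracts a square, and one must then decide whether the positive edges can make up the loss.

Negative weights arise, for example, in the design of fast averaging algorithms [3], and their effect on the signs of the Laplacian eigenvalues is studied in [4]. In [5], Zelazo and Bürger showed that, when the positive subgraph is connected, the largest admissible magnitude of a single negative weight is the inverse of an effective resistance. They extended this to several negative edges under a disjointness condition on paths. Their proof passes from the Laplacian to the essential edge Laplacian, expresses the pseudo-inverse in spanning tree coordinates, and applies two Schur complements and a congruence. For several edges, it also requires that a matrix of transfer resistances be diagonal.

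The closest later work is [6], where Chen, Khong and Georgiou reprove these results by a geometric argument and by a passivity argument. Negative edges in arbitrary position are treated through resistance matrices, Kron reduction and multiport networks in [7], [8], through an $\mathcal H_\infty$ norm in [9], and through conductances between sets of nodes in [10]. Those criteria are more general, but a further argument about the graph is needed to extract the edge-by-edge test of [5]. For instance, the matrix inequality of [9, Theorem 3] reduces to that test once its off-diagonal entries are shown to vanish.

The contribution of this note is a direct proof of Theorems III.3 and III.4 of [5], under their original hypotheses. We write the difference across a negative edge as a sum over the positive edges that carry its current, and apply the Cauchy–Schwarz inequality to that sum. Different negative edges use different positive edges, so the resulting bounds add up. The proof needs no spanning tree, Schur complement, congruence, resistance matrix, constrained minimization or theorem of circuit theory.

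The ingredients are classical. The bound for one edge is Dirichlet's principle, and Proposition II.2 is a form of the familiar fact that an electrical current is an acyclic flow [11, Chapters 2 and 3]. Charging each edge of one graph to a part of another is the splitting technique of support theory [12]. Only their combination into a short, complete proof is offered as a contribution, and everything we need from them is proved below. We know [6] only from its abstract and the accounts in [8], [9], so we make no line-by-line comparison with it, and individual steps may overlap.

Section II establishes two properties of electrical potentials, and Section III deduces the criterion. Section IV, which the proof does not use, treats the consensus protocol. Section V concludes.

*Preliminaries:* Let $\mathcal G=(\mathcal V,\mathcal E,\mathcal W)$ be a finite undirected graph without loops, with non-zero real weights $w_e=\mathcal W(e)$. The positive and negative edges form the sets $\mathcal E_+$ and $\mathcal E_-$, and $\mathcal G_+$ is the weighted subgraph $(\mathcal V,\mathcal E_+)$. A *path* has no repeated nodes.

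Orient each edge arbitrarily, and let $\delta_i$ be the indicator vector of node $i$. For $e=(i,j)$ and $x\in\mathbb R^{\mathcal V}$, put
$$b_e=\delta_i-\delta_j,\qquad \Delta_e x=b_e^Tx=x_i-x_j .$$
The weighted Laplacians of $\mathcal G$ and $\mathcal G_+$ are $L=\sum_{e\in\mathcal E}w_eb_eb_e^T$ and $L_+=\sum_{e\in\mathcal E_+}w_eb_eb_e^T$. Thus
$$x^TLx=\sum_{e\in\mathcal E_+}w_e(\Delta_ex)^2-\sum_{k\in\mathcal E_-}|w_k|(\Delta_kx)^2, \tag{1}$$
and the first sum is $x^TL_+x$. If $\mathcal G_+$ is connected, that sum vanishes only for constant $x$. The null space of the symmetric matrix $L_+$ is then spanned by the all-ones vector $\mathbf 1$, and its range is $\mathbf 1^\perp$.

## II. The Potentials of the Positive Subgraph

Throughout this section $\mathcal G_+$ is connected. We use the same definition of effective resistance as [5], with $\dagger$ denoting the Moore–Penrose pseudo-inverse.

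**Definition II.1 ([13]).** For $k=(u,v)\in\mathcal E_-$, the *potential* of $k$ is $p^k=L_+^\dagger b_k$. The *effective resistance* between $u$ and $v$ in $\mathcal G_+$ is
$$\mathcal R_k=b_k^TL_+^\dagger b_k=\Delta_kp^k .$$

Since $b_k\perp\mathbf 1$, we have $L_+p^k=b_k$. Multiplying this equation by $x^T$ gives
$$\Delta_kx=\sum_{e\in\mathcal E_+}w_e\,(\Delta_ep^k)(\Delta_ex)\qquad\text{for all }x\in\mathbb R^{\mathcal V}. \tag{2}$$
The vector $p^k$ is not constant, because $b_k\ne0$. Taking $x=p^k$ therefore gives
$$\mathcal R_k=\sum_{e\in\mathcal E_+}w_e(\Delta_ep^k)^2>0. \tag{3}$$

The next statement locates the edges that contribute to (2). It is needed only when there are several negative edges.

**Proposition II.2.** *Let $k=(u,v)\in\mathcal E_-$. Every edge $e\in\mathcal E_+$ with $\Delta_ep^k\neq0$ lies on a path from $u$ to $v$ in $\mathcal G_+$.*

*Proof:* Write $p=p^k$. Consider the paths in $\mathcal G_+$ that contain $e$ and along which $p$ strictly decreases. The edge $e$ itself is one. Take a longest such path, running from $s$ to $t$. No neighbor of $s$ in $\mathcal G_+$ has a higher potential than $s$, since it would extend the path, and the second node of the path has a lower one. Hence
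$$(L_+p)_s=\sum_{j:\,\{s,j\}\in\mathcal E_+}w_{sj}(p_s-p_j)>0 .$$
As $L_+p=\delta_u-\delta_v$, this forces $s=u$. In the same way $(L_+p)_t<0$, which forces $t=v$. ∎

## III. The Effective Resistance Criterion for Definiteness

We begin with one negative edge.

**Theorem III.1 ([5, Theorem III.3]).** *Let $\mathcal G_+$ be connected and $\mathcal E_-=\{k\}$. Then $L$ is positive semi-definite if and only if $|w_k|\le\mathcal R_k^{-1}$.*

*Proof:* By (2), (3) and the Cauchy–Schwarz inequality, $(\Delta_kx)^2\le\mathcal R_k\,x^TL_+x$. So (1) gives
$$x^TLx\ \ge\ (1-|w_k|\mathcal R_k)\,x^TL_+x ,$$
which proves sufficiency. Equality holds at $x=p^k$, where $x^TL_+x=\mathcal R_k>0$, which proves necessity. ∎

In electrical terms, the positive resistors dissipate a power of at least $V^2/\mathcal R_k$ when the voltage across $k$ is $V$, while the negative resistor supplies $|w_k|V^2$. With several negative resistors, it matters where this dissipation takes place.

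For $k=(u,v)\in\mathcal E_-$, let
$$P_k=\{e\in\mathcal E_+ : e\text{ lies on a path from }u\text{ to }v\text{ in }\mathcal G_+\}.$$
The following theorem allows any number of negative edges. It contains Theorem III.1, and its proof does not rely on that theorem.

**Theorem III.2 ([5, Theorem III.4]).** *Let $\mathcal G_+$ be connected, and suppose that $P_j\cap P_k=\emptyset$ for all distinct $j,k\in\mathcal E_-$. Then $L$ is positive semi-definite if and only if $|w_k|\le\mathcal R_k^{-1}$ for every $k\in\mathcal E_-$.*

*Proof:* Suppose that $L$ is positive semi-definite. Put $x=p^k$ in (1) and discard the negative edges other than $k$. By (3),
$$0\le (p^k)^TLp^k\le\mathcal R_k-|w_k|\mathcal R_k^2 ,$$
so $|w_k|\mathcal R_k\le1$.

For the converse, Proposition II.2 shows that only edges of $P_k$ contribute to (2) and (3). The Cauchy–Schwarz inequality therefore gives, for every $x$,
$$(\Delta_kx)^2=\Big(\sum_{e\in P_k}w_e(\Delta_ep^k)(\Delta_ex)\Big)^2\le\ \mathcal R_k\sum_{e\in P_k}w_e(\Delta_ex)^2 . \tag{4}$$
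If $|w_k|\mathcal R_k\le1$ for all $k$, then (4) and the disjointness of the sets $P_k$ yield
$$\sum_{k\in\mathcal E_-}|w_k|(\Delta_kx)^2\ \le\sum_{k\in\mathcal E_-}\sum_{e\in P_k}w_e(\Delta_ex)^2\ \le\sum_{e\in\mathcal E_+}w_e(\Delta_ex)^2 .$$
By (1), $x^TLx\ge0$. ∎

In [5] the condition is written as $|W_-|\le\mathbf R^{-1}$, where the two sides are the diagonal matrices with entries $|w_k|$ and $\mathcal R_k^{-1}$. The criterion is thus proved in full.

Disjointness entered only in the last inequality, so the proof also gives information when the paths overlap.

**Corollary III.3.** *Let $\mathcal G_+$ be connected, with the negative edges in any position.*

*(a) If $L$ is positive semi-definite, then $|w_k|^{-1}\ge\mathcal R_k$ for every $k\in\mathcal E_-$.*

*(b) If $\sum_{k:\,e\in P_k}|w_k|\mathcal R_k\le1$ for every $e\in\mathcal E_+$, then $L$ is positive semi-definite.*

*Proof:* Part (a) is the first paragraph of the preceding proof. For (b), multiply (4) by $|w_k|$ and sum over $k$. Each term $w_e(\Delta_ex)^2$ appears on the right with total coefficient at most one, so (1) is non-negative. ∎

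Part (a) can also be read from the diagonal of the matrix inequality in [9]. Summing it over $k$ gives the total resistance bound of [5, Corollary III.5].

The converse of (a) can fail when paths overlap. Take a star with center $0$, leaves $1,2,3$ and unit weights, and add the edges $(1,2)$ and $(1,3)$ with weight $-1/2$. Both effective resistances equal $2$, yet $x=(0,2,-1,-1)$ gives $x^TLx=6-9<0$.

## IV. Clustering at the Critical Weights

The same potentials describe the steady states of the consensus protocol
$$\dot x(t)=-Lx(t). \tag{5}$$

**Proposition IV.1.** *Assume the hypotheses of Theorem III.2, and let $L$ be positive semi-definite. Put $K=\{k\in\mathcal E_-:|w_k|\mathcal R_k=1\}$. Then $\mathbf 1$ and the vectors $p^k$, $k\in K$, form a basis of the null space of $L$. Every trajectory of (5) converges, and its limit is constant on each component of the graph obtained from $\mathcal G_+$ by deleting the edges of $\bigcup_{k\in K}P_k$.*

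*Proof:* Let $j,k\in\mathcal E_-$ be distinct. By Proposition II.2 and disjointness, no positive edge $e$ has both $\Delta_ep^j\ne0$ and $\Delta_ep^k\ne0$. So (2) gives $\Delta_jp^k=0$, and hence
$$Lp^k=(1-|w_k|\mathcal R_k)\,b_k .$$
The listed vectors therefore lie in the null space. Applying each $\Delta_k$, $k\in K$, to a vanishing linear combination shows that they are independent.

Conversely, $Lx=0$ means $L_+x=\sum_{k\in\mathcal E_-}|w_k|(\Delta_kx)\,b_k$, so
$$x=\alpha\mathbf 1+\sum_{k\in\mathcal E_-}|w_k|(\Delta_kx)\,p^k$$
for some scalar $\alpha$. Applying $\Delta_k$ gives $(1-|w_k|\mathcal R_k)\Delta_kx=0$, so the terms with $k\notin K$ vanish.

Since $L$ is symmetric and positive semi-definite, $x(t)$ converges to the orthogonal projection of $x(0)$ onto the null space. By Proposition II.2, every basis vector is constant on the stated components. ∎

As an example, let $\mathcal G_+$ be a tree, with one negative edge $k=(u,v)$ of weight $-\mathcal R_k^{-1}$. Deleting the edges of the unique cycle of $\mathcal G$ leaves $q$ components, one for each node of the tree path from $u$ to $v$. The proof of Proposition II.2 shows that $p^k$ strictly decreases along this path. Since $p^k\perp\mathbf 1$, the limit of (5) takes exactly $q$ values when $x(0)^Tp^k\ne0$, and is constant otherwise. This recovers the clustering described in [5, Proposition IV.1], and identifies the initial conditions for which the clusters merge.

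## V. Concluding Remarks

This note derived the Zelazo–Bürger criterion from the single equation $L_+p^k=b_k$. Read at the two ends of a longest descending path, the equation confines the current to $P_k$. Paired with an arbitrary vector, it bounds the negative term of edge $k$ using only the positive terms in $P_k$. When $\mathcal G_+$ is connected and the sets $P_k$ are disjoint, adding these bounds proves the criterion, and the potentials themselves show that no threshold can be raised.
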